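\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OBJ}{\mathrm{OBJ}}

\title{\textbf{Learning-augmented online caching:\\ tight bounds when predictions depend on the random seed}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a cache of size $k$ with next-request predictions of total error $\eta$, and let $x=\eta/(k\cdot\OPT)$. Skachkov, Ponomaryov, Dorn and Demin obtained the randomized competitive ratio $O(1+\min\{\sqrt{x},\log k\})$, and later replaced $\sqrt{x}$ by $\log(1+x)$. Both results assume that the predictions are independent of the algorithm's random seed. We prove that if the predictions may depend on the whole seed, then the earlier bound is the best possible, even though the requests are still fixed in advance. More generally, if the predictions carry at most $b\cdot\OPT$ bits of information about the seed, the optimal ratio is
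$\Theta\big(1+\min\{\log k,\ \sqrt{x},\ \log(1+x)+\sqrt{b}\}\big)$.
One algorithm attains it without knowing $x$ or $b$.
\end{abstract}

\section{Introduction}

A cache holds at most $k$ pages and serves a sequence of requests. A request to an absent page is a \textit{cache miss}. The page must then be loaded, and an \textit{eviction strategy} chooses the page that gives up its place. Offline, it is optimal to evict the page needed latest (\cite{Belady}), and we write $\OPT$ for the resulting number of misses. The \textit{competitive ratio} of an online strategy compares its expected number of misses with $\OPT$. The best ratio is $k$ for deterministic strategies (\cite{ST}) and $\Theta(\log k)$ for randomized ones (\cite{Marker}).

In the \textit{learning-augmented} model of \cite{LV}, an oracle attaches to each request a prediction of when the same page will be requested again. Let $\eta$ be the total absolute error of these predictions, and let $x=\eta/(k\cdot\OPT)$. \cite{Wei} obtained a ratio linear in $x$. The \textsc{AlternatingOracle} algorithm of \cite{Source} reduced the dependence to $\sqrt{x}$, and its authors asked whether randomized algorithms can do better. Recently \cite{Log} reached $\log(1+x)$, which is optimal.

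The randomized guarantees hold \textit{for each} prediction vector: the vector is fixed first, and the random seed is drawn afterwards. One would also like a guarantee that holds \textit{for all} sufficiently accurate vectors at once. Requests come from users, who typically know nothing about the seed. The predictor, however, belongs to the same system as the cache. It may have been tuned on runs that use the same seed, or altered by someone who can read the state of the generator. Classical algorithms such as Marker ignore predictions and are immune to such dependence. How much of the benefit of predictions survives it?

We show that the answer is the square root of \cite{Source}. No algorithm improves on that bound by more than a constant factor for all predictions at once. We also determine how much information about the seed it takes to move the optimal ratio from the logarithm to the square root.

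Section~\ref{Sect:Background} recalls the known bounds, and Section~\ref{Sect:Contribution} compares ours with them. Section~\ref{Sect:Statement} defines the model and states the main theorem. Our algorithm is described in Section~\ref{Sect:Alg}. Section~\ref{Sect:Twins} introduces twin schedules and uses them to prove the lower bound; it can be read independently of the algorithm. Section~\ref{Sect:Upper} proves the upper bound, and Section~\ref{Sect:Conclusion} lists open questions. All logarithms are to base $2$, and the constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\section{Related Work}\label{Sect:Background}

\cite{Wei} analyzed \textsc{BlindOracle}, which evicts the page with the largest prediction. He showed that its combination with LRU attains the optimal deterministic ratio
$$
\Theta\big(1+\min\{x,\,k\}\big).
$$
For randomized algorithms, \cite{Rohatgi} proved the lower bound $\Omega(\log\min\{x/\log k,\,k\})$. \cite{Source} alternated three rules: \textsc{BlindOracle}, a uniformly random eviction, and a \textsc{Corrector} that evicts the most overdue page. Combined with a marking algorithm, this gives the ratio
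\begin{equation}\label{eq:source}
O\big(1+\min\{\sqrt{x},\,\log k\}\big).
\end{equation}
The strongest result we know of is the following. Here $H_k$ is the $k$-th harmonic number.

\begin{theorem}[\cite{Log}]\label{thm:known}
Let the requests and the predictions be fixed independently of the seed, and let $\varepsilon=\eta/\OPT$. For $k\ge2$, the optimal randomized competitive ratio is
$$
1+\Theta\big(\min\{\varepsilon,\ 1+\log(1+\varepsilon/k),\ \log k\}\big).
$$
It is attained by an algorithm whose ratio never exceeds $H_k$.
\end{theorem}

Adversaries that adapt the \textit{requests} to the random choices of an algorithm were classified by \cite{BenDavid}. Our adversary cannot do this; it adapts only the predictions. Related distinctions appear in the white-box streaming model of \cite{WhiteBox} and in the comparison of adaptive and oblivious data corruption by \cite{Blanc}. We are not aware of earlier bounds for caching with oblivious requests and adversarial predictions that depend on the seed.

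As in adaptive data analysis (\cite{RussoZou, XuRaginsky}), we measure dependence by the mutual information $I(\cdot\,;\cdot)$, in bits. We use a standard consequence of the Donsker--Varadhan variational formula.

\begin{theorem}[\cite{DV}, special case]\label{thm:DV}
Let $A$ and $B$ be jointly distributed, and let $f\ge0$ be measurable. If $\E\,2^{f(A,\beta)}\le K$ for every fixed value $\beta$, then
$$
\E f(A,B)\le I(A;B)+\log K .
$$
\end{theorem}

\section{Our Contribution}\label{Sect:Contribution}

Our first result is a lower bound. For every randomized algorithm, every $k\geq 2$ and every $x\geq 0$, there is a \textit{fixed} request sequence on which
\begin{equation}\label{eq:forall}
\E_{\text{seed}}\Big[\max_{\text{predictions with }\eta\,\le\, xk\cdot\OPT}\ \frac{\text{number of misses}}{\OPT}\Big]
=\Omega\big(1+\min\{\sqrt{x},\,\log k\}\big).
\end{equation}
The right-hand side is the expression in \eqref{eq:source}, over the whole range of parameters. Comparing with Theorem~\ref{thm:known}, we see that exchanging the maximum and the expectation has an exponential effect. At $x=\log^2k$, independent predictions give the ratio $\Theta(\log\log k)$. Predictions of the same accuracy that depend on the seed give $\Omega(\log k)$, the order achievable with no predictions.

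Second, we give an algorithm, \textsc{BatchOracle}, that matches \eqref{eq:forall} and is optimal up to a constant factor at every intermediate level of dependence. If the predictions carry at most $b\cdot\OPT$ bits of information about the seed, the optimal ratio is
$$
\Theta\Big(1+\min\big\{\log k,\ \sqrt{x},\ \log(1+x)+\sqrt{b}\big\}\Big).
$$
For example, let $2\le x\le\log^2k$. The ratio remains $\Theta(\log x)$ until $b$ is of order $\log^2x$. It then grows as $\sqrt b$, and it levels off at $\sqrt x$ when $b$ is of order $x$.

The lower bound uses an oracle that knows random bits which the algorithm has not yet read, as happens when the state of a pseudorandom generator is exposed. This is necessary: against an oracle that observes only past random choices, \textsc{BatchOracle} keeps the logarithmic ratio (Corollary~\ref{cor:causal}). Our bounds hold up to constant factors. Unlike Theorem~\ref{thm:known}, they do not give ratio exactly $1$ at $\eta=0$ or exactly $H_k$ in the worst case.

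\section{Problem statement}\label{Sect:Statement}

We use the notation of \cite{Source}. The cache has size $k\ge2$ and starts empty. The requests are $\sigma(1),\dots,\sigma(T)$. We write $\nu(t)$ for the time of the next request to the page $\sigma(t)$, with $\nu(t)=T+1$ if there is none. Together with $\sigma(t)$ the algorithm receives a prediction $\omega(t)\in\mathbb{R}$. The loss is
$$
\eta=\sum_{t=1}^T|\omega(t)-\nu(t)|.
$$
A randomized algorithm $\Q$ is a deterministic online algorithm with access to a random \textit{seed} $\rho$, which contains all its randomness. Its number of misses is $\OBJ_\Q=\OBJ_\Q(\sigma,\omega,\rho)$.

The sequence $\sigma$ is fixed before the seed is drawn. An \textit{oracle} for $\sigma$ is a random vector $\omega$ jointly distributed with $\rho$. For $x\ge0$ and $b\in[0,\infty]$, the oracle is \textit{$(x,b)$-bounded} if
$$
\E\,\eta\le xk\cdot\OPT\qquad\text{and}\qquad I(\rho;\omega)\le b\cdot\OPT .
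$$
The usual model has $b=0$, while $b=\infty$ permits arbitrary dependence. An oracle that looks at the seed and picks one of $2^{b\cdot\OPT}$ fixed vectors satisfies the second condition.

Let $R_k(x,b)$ be the infimum of all $c$ for which some algorithm satisfies $\E\,\OBJ_\Q\le c\cdot\OPT+c_0$ for every $\sigma$ and every $(x,b)$-bounded oracle. The algorithm and the constant $c_0$ may depend on $k$, $x$ and $b$.

\begin{theorem}\label{thm:main}
For all $k\ge2$, $x\ge0$ and $b\in[0,\infty]$,
$$
R_k(x,b)=\Theta\big(F_k(x,b)\big),\qquad\text{where}\quad F_k(x,b):=1+\min\big\{\log k,\ \sqrt x,\ \log(1+x)+\sqrt b\big\}.
$$
\end{theorem}

It is convenient to describe strategies by a \textit{virtual cache}. This is a set of at most $k$ pages that contains the current request, may change arbitrarily at each step, and pays one for each page it loads. A real cache follows it by evicting, when necessary, a page outside the virtual cache. Consider the number of virtual pages absent from the real cache. It rises by at most one per virtual load and falls by one per real miss. Hence the number of misses is at most the number of virtual loads.

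\section{Algorithm}\label{Sect:Alg}

\textsc{BatchOracle} alternates between eviction rules in the manner of \cite{Source}, and three of its five rules are versions of theirs. A fourth rule samples pages by predicted rank, an idea also used by \cite{Log}, and the fifth comes from Marker. One new precaution is needed. An oracle that knows the seed can influence the moment at which a random eviction is made, and so can bias its outcome. We therefore take the two prediction-free rules from background processes on which the predictions have no effect.

\paragraph{Phases and holes.} Split $\sigma$ greedily into \textit{phases}, each a maximal interval with at most $k$ distinct pages. The first phase needs no evictions. In a later phase, let $P$ be the set of $k$ pages requested in the preceding phase. For $p\in P$, let $\omega_p$ and $\nu_p$ be the values of $\omega$ and $\nu$ at the last request to $p$ in that preceding phase. For a time $t$ of the current phase, let $N(t)$ be the set of pages outside $P$ requested in the phase up to and including $t$. The \textit{unmarked} pages are
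$$
U(t):=\{p\in P:\nu_p>t\}.
$$
The phase has so far requested $|N(t)|+k-|U(t)|\le k$ distinct pages, so $1\le|N(t)|\le|U(t)|$. Our virtual cache is $(P\cup N(t))\setminus H(t)$, where the set $H(t)$ of \textit{holes} must satisfy
\begin{equation}\label{eq:feasible}
H(t)\subseteq P\setminus\{\sigma(t)\},\qquad |H(t)|\ge|N(t)| .
\end{equation}

\paragraph{Segments.} For $h=1,2,4,\dots$, the times of the phase with $h/2<|N(t)|\le h$, if there are any, form a \textit{segment of width $h$}. Its \textit{active interval} $J=[t_0,t_1]$ consists of those times of the segment at which $|U(t)|\ge4h$. This is an initial part of the segment and may be empty. In the rest of the segment we set $H(t)=U(t)$. Segments and active intervals depend only on $\sigma$ and can be recognized online. Each segment uses its own independent part of the seed.

\paragraph{Batches.} A \textit{batch} chosen at time $s\in J$ is a set of $2h$ pages of $P\setminus\{\sigma(s)\}$. Its \textit{remainder} at time $t\geq s$ consists of its pages that are not requested in $(s,t]$. The batch \textit{expires} at the first time when the remainder has only $h$ pages.

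Two background processes run throughout $J$. Each draws a uniformly random batch at time $t_0$, and again whenever its batch expires. We call these times its \textit{renewals}. At a renewal $s$, the process \textsc{Uniform} draws from $P\setminus\{\sigma(s)\}$, and the process \textsc{Unmarked} draws from $U(s)$.

Within $J$ the algorithm runs cycles of five \textit{stages} (Algorithm~\ref{alg:batch}). During a stage, $H(t)$ is the remainder of one batch. When that batch expires, the next stage begins at the same time step, so \eqref{eq:feasible} always holds. At each step the background processes are updated first. Ties between predictions are broken by a fixed order of the pages, and different random draws use independent bits.

\begin{algorithm}[h]
\caption{\textsc{BatchOracle} on the active interval of a segment of width $h$}
\label{alg:batch}
In each line, $s$ is the time at which the stage begins. The first stage begins at $t_0$.
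\begin{algorithmic}[1]
\FOR{$j=1,2,\dots$, until the active interval ends}
\STATE Stage 1: use the $2h$ pages of $U(s)$ with the largest predictions
\STATE Stage 2: use the $2h$ pages of $U(s)$ with the smallest predictions
\STATE Stage 3: use a uniformly random batch from the \textit{pool} formed by the $\min\{2^jh,|U(s)|\}$ pages of $U(s)$ with the largest predictions
\STATE Stage 4: use the current batch of \textsc{Uniform}
\STATE Stage 5: use the current batch of \textsc{Unmarked}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\B$ be \textsc{BatchOracle}, and fix any request sequence.
\begin{enumerate}
\item[(i)] There is a random variable $Z^*\ge0$, depending only on the requests and the seed, such that $\E Z^*\le16\cdot\OPT$ and, simultaneously for all prediction vectors,
$$
\OBJ_\B=O\Big(\OPT+Z^*+\min\Big\{\OPT\cdot\log k,\ \sqrt{\eta\cdot\OPT/k}\Big\}\Big).
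$$
\item[(ii)] For every $(x,b)$-bounded oracle, $\E\,\OBJ_\B=O\big(F_k(x,b)\cdot\OPT\big)$.
\end{enumerate}
\end{theorem}

Here is the plan of the proof. A cycle costs $O(h)$, so it suffices to count cycles (Lemma~\ref{lem:cost}). Each cycle contains a renewal of both background processes, and we bound the number of renewals in all relevant intervals at once (Lemma~\ref{lem:renewals}). Many cycles therefore take a long time, and then Stages 1 and 2 certify a quadratic loss (Lemma~\ref{lem:sqrt}). Finally, to defeat Stage 3 many times in a row, the oracle must place its errors on random samples from ever larger pools. The information this requires is quadratic in the number of cycles (Lemmas~\ref{lem:log} and~\ref{lem:info}).

\section{Twin schedules}\label{Sect:Twins}

The deterministic lower bound fixes the predictions and then requests whatever the algorithm evicts. We must work in the opposite direction: the requests are given, and we need predictions that mislead the algorithm on them. It is not enough to falsify the prediction of a page that the algorithm is about to choose, because changing one prediction may change all its choices. Moreover, the algorithm could try to concentrate its failures on a few request sequences, as players do in the hat puzzle (\cite{Hats}). We rule this out by building the attack as a \textit{bijection} between predicted and true sequences, which can then be inverted.

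Fix an integer $r$ with $1\le r\le\log k$. We use the pages $0,1,\dots,k$ and call the pages $1,\dots,2^r$ \textit{candidates}. A \textit{level map} is a function $z:\{0,\dots,k\}\to\{1,\dots,r+1\}$ that equals $1$ outside the candidates. It is a \textit{schedule} if, for each $j\le r$, exactly $2^{r-j}$ candidates have level $j$. In that case exactly $2^{r-j}$ candidates have level above $j$. Let $\mathcal Z$ be the set of schedules.

A \textit{$j$-swap} exchanges the levels of two candidates, one of level $j$ and one of level above $j$. It maps schedules to schedules, and it is undone by another $j$-swap. It does not change the pointwise minimum $\min(z,i)$ for any $i\le j$.

\begin{lemma}\label{lem:swap}
Let $1\le j\le r$, and let $f$ assign a page to each schedule. There is a permutation $\pi$ of $\mathcal Z$ with the following properties:
\begin{itemize}
\item each $\pi(z)$ equals $z$ or differs from it by one $j$-swap;
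\item for at least a quarter of all $z\in\mathcal Z$, the page $f(z)$ has level at most $j$ in $\pi(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S$ be the set of schedules $z$ in which $f(z)$ has level above $j$. Join $z,z'\in S$ by an edge if they differ by a $j$-swap and at least one of the equalities $z'(f(z))=j$ and $z(f(z'))=j$ holds. Take a maximal matching in this graph. Let $\pi$ exchange the ends of each matching edge and fix all other schedules. The set $D\subseteq S$ of unmatched vertices spans no edge.

The required level condition holds for every $z\notin S$ and for at least one end of each matching edge. It therefore holds for at least $|\mathcal Z\setminus D|/2$ schedules, and it remains to show that $|D|\le|\mathcal Z\setminus D|$.

Put $\mu=2^{r-j}$. There are $\mu|D|$ pairs $(z,q)$ in which $z\in D$ and $q$ is a candidate of level $j$ in $z$. Map such a pair to $(z',q)$, where $z'$ is obtained from $z$ by exchanging the levels of $f(z)$ and $q$. Then $z'\notin D$, since otherwise $z$ and $z'$ would be adjacent. Also, $q$ has level above $j$ in $z'$. Hence there are at most $\mu|\mathcal Z\setminus D|$ possible images.

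We check that this map is injective. Suppose that $(z,q)$ and $(\tilde z,q)$ have the same image $(z',q)$. Write $p=f(z)$, $\tilde p=f(\tilde z)$ and $\ell=z'(q)>j$. If $p=\tilde p$, undoing the exchange gives $z=\tilde z$. If $p\ne\tilde p$, the three schedules agree outside $\{p,\tilde p,q\}$, and on these pages their levels are
$$
\begin{array}{c|ccc}
 & p & \tilde p & q\\ \hline
z' & j & j & \ell\\
z & \ell & j & j\\
\tilde z & j & \ell & j
\end{array}
$$
So $z$ and $\tilde z$ differ by a $j$-swap, and $\tilde z(f(z))=j$. They are adjacent vertices of $D$, which is impossible. Thus $\mu|D|\le\mu|\mathcal Z\setminus D|$.
\end{proof}

We call a schedule $y$ a \textit{twin} of $z$ if $z$ is obtained from $y$ by at most one $1$-swap, then at most one $2$-swap, and so on up to $r$. A $j$-swap changes two levels by at most $r+1-j$ each. Every twin $y$ of $z$ therefore satisfies
\begin{equation}\label{eq:twindist}
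\|y-z\|_1:=\sum_p|y(p)-z(p)|\le r(r+1)\le2r^2 .
\end{equation}
Each schedule admits $4^{r-j}$ different $j$-swaps. Undoing the swaps in reverse order shows that the number of twins of $z$ is at most
\begin{equation}\label{eq:twincount}
\prod_{j=1}^r\big(1+4^{r-j}\big)\le\prod_{j=1}^r2^{2(r-j)+1}=2^{r^2}.
\end{equation}

\begin{lemma}\label{lem:twin}
For $j=1,\dots,r$, let $g_j$ assign a page to each pair $(y,z)$ of schedules, and suppose that $g_j(y,z)$ depends on $z$ only through $\min(z,j)$. There is a bijection $\Phi:\mathcal Z\to\mathcal Z$ such that each $y$ is a twin of $\Phi(y)$ and, for uniformly random $y$ and $z=\Phi(y)$,
$$
\Prob\big\{g_j(y,z)\text{ has level at most }j\text{ in }z\big\}\ge\tfrac14\qquad\text{for every }j .
$$
\end{lemma}

\begin{proof}
Let $\Phi_0$ be the identity. Given the bijection $\Phi_{j-1}$, apply Lemma~\ref{lem:swap} to
$$
f_j(w):=g_j\big(\Phi_{j-1}^{-1}(w),\,w\big).
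$$
Call the resulting permutation $\pi_j$, and set $\Phi_j=\pi_j\circ\Phi_{j-1}$. Take $\Phi=\Phi_r$. The twin property holds by construction.

Fix $j$ and put $w=\Phi_{j-1}(y)$, which is uniformly distributed. The swaps leading from $w$ to $z$ have indices at least $j$. Hence $\min(z,j)=\min(w,j)$, and so $g_j(y,z)=f_j(w)$. With probability at least $1/4$, this page has level at most $j$ in $\pi_j(w)$. The later swaps involve only levels above $j$, so the page then has the same level in $z$.
\end{proof}

We now turn schedules into requests. As in the lower bounds of \cite{Marker} and \cite{Log}, pages are revealed gradually, and the revealed pages are requested again and again.

A \textit{round} has $2k$ requests. Its odd positions request page $0$, and position $2p$ is the \textit{slot} of page $p$, for $1\le p\le k$. The \textit{block} of a level map $z$ consists of rounds $0,1,\dots,r$. In round $0$, each slot requests its own page. In round $j\ge1$, the slot of $p$ requests $p$ if $z(p)\le j$, and requests page $0$ otherwise. For a tuple $\mathbf z=(z_1,\dots,z_m)$ of level maps, the sequence $\sigma_{\mathbf z}$ consists of their blocks followed by one more copy of round $0$. Let $\nu_{\mathbf z}$ be its vector of next-request times.

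\begin{lemma}\label{lem:sequence}
Let $\mathbf z$ be a tuple of $m\ge k+2$ schedules, and let $\mathbf y$ be a tuple of $m$ level maps. Then $m\le\OPT(\sigma_{\mathbf z})\le4m$. On the sequence $\sigma_{\mathbf z}$, the predictions $\omega=\nu_{\mathbf y}$ have loss
$$
\eta=4k\sum_{i=1}^m\|y_i-z_i\|_1 .
$$
\end{lemma}

\begin{proof}
Each round $0$ requests $k+1$ distinct pages, so $\OPT\ge m$. For the upper bound, let a virtual cache hold, during block $i$, all pages except the one of level $r+1$ in $z_i$. That page is requested once in the block, and serving it and restoring the cache takes two loads. Passing to the next block takes at most one load. With the initial loads and the final round, the total is at most $k+3m+2\le4m$.

Inside the block of a level map $z$, the gap $\nu(t)-t$ takes the following values.
\begin{itemize}
\item At the slot of $p$ in round $0$, it is $2k\,z(p)$.
\item At the slot of $p$ in round $j\ge1$, it is $2k$ if $z(p)\le j$, and $1$ otherwise.
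\item At an odd position, it is $1$ if the following slot requests page $0$, and $2$ otherwise.
\end{itemize}
Compare the blocks of $y$ and $z$, and let $d=|y(p)-z(p)|$. The slot of $p$ contributes $2kd$ to the loss in round $0$. In exactly $d$ later rounds, one block requests $p$ and the other does not. Each such round contributes $2k-1$ at the slot and $1$ at the preceding position. Page $p$ thus accounts for $4kd$ in total. The final round contributes nothing.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Q$ be any randomized algorithm, and let $r$ be an integer with $1\le r\le\log k$. There are request sequences $\sigma$ on $k+1$ pages, with $\OPT$ arbitrarily large, that have the following property. For some list $\mathcal L$ of at most $2^{r^2\cdot\OPT}$ prediction vectors, each of loss at most $8r^2k\cdot\OPT$,
$$
\E_\rho\Big[\max_{\omega\in\mathcal L}\OBJ_\Q(\sigma,\omega,\rho)\Big]\ge\frac r{16}\cdot\OPT .
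$$
\end{theorem}

\begin{proof}
Take any $m\ge k+2$. For $\mathbf z\in\mathcal Z^m$, let $\mathcal L_{\mathbf z}$ consist of the vectors $\nu_{\mathbf y}$ in which each $y_i$ is a twin of $z_i$. By \eqref{eq:twindist}, \eqref{eq:twincount} and Lemma~\ref{lem:sequence}, this list satisfies the stated bounds on size and loss for $\sigma_{\mathbf z}$.

Fix the seed, and let $z_1,\dots,z_m$ be independent uniform schedules. We choose twins $y_1,\dots,y_m$ one after another, with $y_i$ depending only on the seed and $z_1,\dots,z_i$. Condition on $z_1,\dots,z_{i-1}$. This determines the requests and predictions of the first $i-1$ blocks, because the values of $\nu_{\mathbf y}$ in a block depend only on the level map of that block.

For schedules $y$ and $z$, suppose that block $i$ has the requests of $z$ and the predictions of $y$. Let $g_j(y,z)$ be the smallest page absent from the cache of $\Q$ at the end of round $j-1$. The requests of rounds $0,\dots,j-1$ are determined by $\min(z,j)$, so Lemma~\ref{lem:twin} applies and gives a bijection $\Phi$. Set $y_i=\Phi^{-1}(z_i)$.

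Since $z_i$ is uniform, so is $y_i$. For each $j$, with probability at least $1/4$, the absent page $g_j(y_i,z_i)$ has level at most $j$ in $z_i$. It is then requested in round $j$ and causes a miss. So each block costs at least $r/4$ in expectation, and for every seed
$$
\E_{\mathbf z}\Big[\max_{\omega\in\mathcal L_{\mathbf z}}\OBJ_\Q(\sigma_{\mathbf z},\omega,\rho)\Big]\ge\frac{mr}4 .
$$
Neither the distribution of $\mathbf z$ nor the lists depend on the seed. We may therefore average over $\rho$ and exchange the two expectations. Some fixed $\mathbf z$ has expected maximum at least $mr/4$, and $\OPT(\sigma_{\mathbf z})\le4m$.
\end{proof}

Taking $r=\lfloor\min\{\sqrt{x/8},\log k\}\rfloor$ proves \eqref{eq:forall}; if this number is $0$, the claim is trivial.

The proof has a further consequence. Before $\mathbf z$ is fixed, the tuple $\mathbf y$ is uniform on $\mathcal Z^m$ for every value of the seed. So the requests, taken alone, are independent of the seed, and so are the predictions, taken alone. These two properties together are thus not enough for the logarithmic bound of Theorem~\ref{thm:known}, which assumes that the \textit{pair} is independent of the seed.

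The next bound is already known from \cite{Log}. We include a proof because it follows at once from the same sequences.

\begin{lemma}\label{lem:oblivious}
If $r$ is an integer with $1\le r\le\log k$ and $4(2^r-1)\le x$, then $R_k(x,0)\ge r/8$.
\end{lemma}

\begin{proof}
Let every $y_i$ be the constant level map $1$. For any schedule $z$ we have $\|y_i-z\|_1=\sum_{j=1}^r2^{r-j}=2^r-1$. By Lemma~\ref{lem:sequence}, the fixed vector $\nu_{\mathbf y}$ is an $(x,0)$-bounded oracle for every $\sigma_{\mathbf z}$ with $\mathbf z\in\mathcal Z^m$ and $m\ge k+2$. Let $\mathbf z$ be uniform. Given the seed and the history before round $j$ of a block, the candidates of level $j$ form a uniformly random half of the candidates of level at least $j$. So the smallest absent page is requested in round $j$ with probability at least $1/2$. Some fixed $\mathbf z$ therefore gives expected cost at least $mr/2\ge r\cdot\OPT/8$.
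\end{proof}

\begin{corollary}\label{cor:lower}
For all $k\ge2$, $x\ge0$ and $b\in[0,\infty]$, we have $R_k(x,b)=\Omega(F_k(x,b))$.
\end{corollary}

\begin{proof}
Put
$$
r_1=\big\lfloor\min\{\log k,\sqrt{x/8},\sqrt b\}\big\rfloor,\qquad r_2=\big\lfloor\min\{\log k,\log(1+x/4)\}\big\rfloor .
$$
If $r_1\geq1$, apply Theorem~\ref{thm:lower} with $r=r_1$. The oracle that picks the worst vector of $\mathcal L$ for the given seed has $I(\rho;\omega)\le\log|\mathcal L|$, so it is $(x,b)$-bounded. Together with Lemma~\ref{lem:oblivious}, this gives $R_k(x,b)\ge\max\{1,r_1/16,r_2/8\}$. Finally,
$$
F_k(x,b)\le1+\min\{\log k,\sqrt x,\sqrt b\}+\min\{\log k,\log(1+x)\}=O(1+r_1+r_2).
$$
\end{proof}

\section{Alternating batches}\label{Sect:Upper}

In this section $\sigma$ is an arbitrary fixed sequence and $\B$ is \textsc{BatchOracle}. For a segment $e$, let $h_e$ be its width and $n_e$ the number of cycles completed in its active interval.

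\begin{lemma}\label{lem:cost}
For every seed and all predictions,
$$
\sum_eh_e\le8\cdot\OPT\qquad\text{and}\qquad\OBJ_\B\le115\cdot\OPT+10\sum_eh_en_e .
$$
\end{lemma}

\begin{proof}
Let $c_i$ be the final size of $N(t)$ in phase $i\ge2$. Phases $i-1$ and $i$ together request $k+c_i$ distinct pages, so every strategy misses at least $c_i$ times in them. Hence $\sum_ic_i\le2\cdot\OPT$. The widths in phase $i$ are distinct powers of two below $2c_i$, and their sum is less than $4c_i$. This proves the first inequality.

The first phase costs at most $\OPT$. Regard the hole set as emptied at the end of each segment. After the first phase, a page is loaded into the virtual cache only when it enters $N(t)$ or leaves the hole set. This remains true at a phase boundary, since the new set $P$ is contained in the old set $P\cup N(t)$. In segment $e$ at most $5(n_e+1)$ stages begin, and each creates at most $2h_e$ holes. Fewer than $4h_e$ holes are created after the active interval. The number of loads is therefore at most $3\cdot\OPT+\sum_eh_e(10n_e+14)$.
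\end{proof}

For the next four lemmas, fix a segment with a nonempty active interval $J=[t_0,t_1]$, and write $h$ and $n$ for $h_e$ and $n_e$. Let cycle $j$ begin at $\tau_{j-1}$ and end at $\tau_j$, so that $t_0=\tau_0<\dots<\tau_n\le t_1$. For $1\le j\le n$, the interval $(\tau_{j-1},\tau_j]$ contains a renewal of \textsc{Uniform}, and $\tau_j$ is a renewal of \textsc{Unmarked}. Define the normalized loss of the segment by
$$
u:=\frac1{hk}\sum_{p\in P}|\omega_p-\nu_p| .
$$
For an integer $i\ge1$, let $s_i$ be the first time of $J$ at which $|U(t)|\le2^ih$, and let $s_i=t_1$ if there is no such time. These times depend only on $\sigma$.

\begin{lemma}\label{lem:renewals}
There is a random variable $Z\ge0$ with $\E Z\le2$, determined by the two background processes, such that the following hold for all predictions.
\begin{enumerate}
\item[(a)] For all $\ell,d\ge0$, every interval of length at most $\ell k$ contained in $[t_1-dk,\infty)$ contains $O(1+\ell+\log(1+d)+Z)$ renewals of \textsc{Uniform}.
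\item[(b)] For all $i\ge1$, the number of completed cycles that begin at time $s_i-2k$ or later is $O(i+Z)$.
\end{enumerate}
In particular, $n=O(\log k+Z)$.
\end{lemma}

\begin{proof}
For each process we partition $J$ into intervals called \textit{cells}, some of which may be empty. Put $L=\lceil k/8\rceil$. For $i\ge1$, cell $i$ is
\begin{align*}
&\{t\in J:(i-1)L\le t_1-t<iL\}&&\text{for \textsc{Uniform}},\\
&\{t\in J:2^{(i-1)/6}h<|U(t)|\le2^{i/6}h\}&&\text{for \textsc{Unmarked}}.
\end{align*}
Suppose that a process draws a batch at time $s$. At most one eighth of the set from which it draws is requested in the rest of the cell of $s$. For \textsc{Uniform} this follows from $L-1\le(k-1)/8$, and for \textsc{Unmarked} from $1-2^{-1/6}<1/8$. In expectation, at most $h/4$ pages of the batch are requested in the rest of the cell. By Markov's inequality, the batch expires in that cell with probability at most $1/4$, whatever the earlier draws of the process were.

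Let $X_i$ be the number of renewals of the process in cell $i$. Conditionally on its draws before that cell, $\Prob\{X_i\ge a+1\}\le4^{-a}$ for all integers $a\ge0$. So the conditional expectation of $2^{X_i}$ is at most $1+\sum_{a\ge0}2^a4^{-a}=3$. Conditioning on the cells in order of time, we obtain
\begin{equation}\label{eq:moment}
\E\,2^{X_i+\dots+X_j}\le3^{j-i+1}\qquad(1\le i\le j).
\end{equation}
For \textsc{Uniform}, define
$$
W_1:=\sum_{1\le i\le j}\frac{2^{X_i+\dots+X_j}}{8^{j-i+1}\,j^2},
$$
and define $W_2$ in the same way for \textsc{Unmarked}. By \eqref{eq:moment}, each has expectation at most $\frac{\pi^2}6\cdot\frac35<1$.

Let $Y_i$ count the renewals of \textsc{Uniform} in $[s_i-2k,s_i]$. This fixed interval meets at most $18$ consecutive cells, so $W_3:=3^{-18}\sum_{i\ge1}2^{Y_i-i}$ has expectation at most $1$. Set
$$
Z:=\log(1+W_1+W_2+W_3).
$$
Jensen's inequality gives $\E Z\le2$. Every term of $W_1$, $W_2$ and $W_3$ is at most $2^Z$. Hence, for both processes and for all indices at once,
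\begin{equation}\label{eq:allcells}
X_i+\dots+X_j\le3(j-i+1)+2\log j+Z,\qquad Y_i\le i+18\log3+Z .
\end{equation}

The interval in (a) meets at most $8\ell+2$ consecutive cells, with indices at most $8d+1$. So (a) follows from \eqref{eq:allcells}.

Among the cycles counted in (b), at most $Y_i$ end by time $s_i$. If a cycle ends after $s_i$, then $s_i<t_1$, so at most $2^ih$ pages are unmarked when it ends. It therefore ends with a renewal of \textsc{Unmarked} in one of the cells $1,\dots,6i$. Now (b) follows from \eqref{eq:allcells}. For the last assertion take $i=\lceil\log k\rceil$, for which $s_i=t_0$.
\end{proof}

The next lemma adapts the two-sided argument that \cite{Source} apply to eviction chains.

\begin{lemma}\label{lem:sqrt}
For every seed and all predictions, $n=O(1+\sqrt u+Z)$.
\end{lemma}

\begin{proof}
We may assume that $n>\sqrt u$, and in particular $n\ge1$. Since $|U(t_1)|\ge4h$, there is a number $\theta$ such that at least $2h$ pages of $U(t_1)$ have $\omega_p\ge\theta$ and at least $2h$ have $\omega_p\le\theta$. These pages are unmarked throughout $J$. Hence all predictions in every batch of Stage 1 are at least $\theta$, and all predictions in every batch of Stage 2 are at most $\theta$. Moreover, at least $2h$ pages have $\omega_p\le\theta$ and $\nu_p>t_1$. Thus $2h(t_1-\theta)\le uhk$, that is,
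\begin{equation}\label{eq:theta}
\theta\ge t_1-uk/2 .
\end{equation}

Let $d_j$ be the distance from $\theta$ to $[\tau_{j-1},\tau_j]$. If $\theta>\tau_j$, the $h$ pages whose requests make the batch of Stage 1 expire in cycle $j$ have loss at least $d_j$ each. If $\theta<\tau_{j-1}$, the same holds for Stage 2. In both cases these pages have $\nu_p\in(\tau_{j-1},\tau_j]$, so different cycles give different pages. It follows that
$$
\sum_{j=1}^nd_j\le uk .
$$
At least $n/2$ cycles therefore have $d_j\le\delta:=2uk/n$. These cycles are consecutive, and all of them except possibly the first and the last lie inside $[\theta-\delta,\theta+\delta]$. This interval thus contains at least $n/2-2$ renewals of \textsc{Uniform}. Its length is $4uk/n$, and by \eqref{eq:theta} it lies in $[t_1-3uk,\infty)$. Lemma~\ref{lem:renewals}(a) gives
$$
n=O\big(1+u/n+\log(1+3u)+Z\big).
$$
Since $u/n\le\sqrt u$ and $\log(1+3u)=O(\sqrt u)$, the lemma follows.
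\end{proof}

Like \cite{Log}, we obtain the logarithmic term by counting errors of order $k$. Call a page $p\in P$ \textit{bad} if $|\omega_p-\nu_p|\ge k$, and \textit{good} otherwise. There are at most $uh$ bad pages. Call cycle $j$ \textit{spoiled} if it reaches Stage 3 within $J$, its pool has exactly $2^jh$ pages, and the batch drawn from the pool contains at least $h$ bad pages. Put
$$
j_0:=\lceil\log(1+u)\rceil+2,
$$
and let $G\ge0$ be the largest integer such that the cycles $j_0+1,\dots,j_0+G$ are all spoiled.

\begin{lemma}\label{lem:log}
For every seed and all predictions, $n=O(1+\log(1+u)+G+Z)$.
\end{lemma}

\begin{proof}
Let $j=j_0+G+1$. We may assume that $n\ge j$, so cycle $j$ is completed and is not spoiled. It suffices to show that
\begin{equation}\label{eq:progress}
\tau_j\ge s_{j+1}-2k ,
\end{equation}
because then Lemma~\ref{lem:renewals}(b) gives $n-j=O(j+Z)$.

Let Stage 3 of cycle $j$ begin at time $s$. If the pool has fewer than $2^jh$ pages, then $|U(s)|<2^jh$, and so $s_{j+1}\le s\le\tau_j$.

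Otherwise the batch has fewer than $h$ bad pages. One of the $h$ pages whose requests make it expire is then good. Call it $p$; we have $\omega_p<\nu_p+k\le\tau_j+k$. Every good page $q\in U(s)$ outside the pool satisfies
$$
\nu_q<\omega_q+k\le\omega_p+k<\tau_j+2k .
$$
If $\tau_j+2k>t_1$, then \eqref{eq:progress} holds because $s_{j+1}\le t_1$. If $\tau_j+2k\le t_1$, then every page of $U(\tau_j+2k)$ is in the pool or is bad. This set has at most $2^jh+uh\le2^{j+1}h$ pages, which again gives \eqref{eq:progress}.
\end{proof}

\begin{lemma}\label{lem:info}
Let $\rho_e$ be the part of the seed used by the segment, and let $\omega_P=(\omega_p)_{p\in P}$. For every oracle,
$$
\E\big[hG^2\big]\le2\,I(\rho_e;\omega_P)+4 .
$$
\end{lemma}

\begin{proof}
Since $\sigma$ is fixed, $G$ is a function of $\rho_e$ and $\omega_P$. First replace $\omega_P$ by an arbitrary constant vector. This fixes $u$, $j_0$ and the set of bad pages. Let $i\ge1$, and condition on both background processes and on the Stage 3 draws of all cycles before $j=j_0+i$. This determines whether cycle $j$ reaches Stage 3 with a pool of $2^jh$ pages. If it does, the batch is uniform in the pool, and the fraction of bad pages in the pool is at most $u2^{-j}$.

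Draw the batch one page at a time, without replacement. Any $h$ specified draws are all bad with probability at most $(u2^{-j})^h$. So the conditional probability that cycle $j$ is spoiled is at most
$$
\binom{2h}{h}\big(u2^{-j}\big)^h\le\big(4u\,2^{-j_0-i}\big)^h\le2^{-ih}.
$$
Multiplying over $i=1,\dots,g$ gives $\Prob\{G\ge g\}\le2^{-hg(g+1)/2}$. Consequently,
$$
\E\,2^{hG^2/2}\le\sum_{g\ge0}2^{hg^2/2}\,2^{-hg(g+1)/2}\le\sum_{g\ge0}2^{-g/2}<4 .
$$
This holds for every constant vector, so Theorem~\ref{thm:DV} applies with $f=hG^2/2$ and $K=4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Restore the index $e$, and set $u_e=G_e=Z_e=0$ for segments with an empty active interval. Let $Z^*=\sum_eh_eZ_e$. It does not depend on the predictions, and $\E Z^*\le16\cdot\OPT$ by Lemmas~\ref{lem:cost} and~\ref{lem:renewals}.

Let $\eta_i$ be the sum $\sum_{p\in P}|\omega_p-\nu_p|$ in phase $i$. These predictions were issued in phase $i-1$, so $\sum_i\eta_i\le\eta$. With $c_i$ as in Lemma~\ref{lem:cost}, the widths in phase $i$ are distinct powers of two below $2c_i$. Summing a geometric series and applying the Cauchy--Schwarz inequality, we get
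\begin{equation}\label{eq:sumsqrt}
V:=\sum_eh_e\sqrt{u_e}=O\Big(\sum_i\sqrt{c_i\eta_i/k}\Big)=O\Big(\sqrt{\eta\cdot\OPT/k}\Big).
\end{equation}
Part (i) now follows from Lemma~\ref{lem:cost}, Lemma~\ref{lem:sqrt} and the last assertion of Lemma~\ref{lem:renewals}.

For part (ii), fix an $(x,b)$-bounded oracle. Taking expectations in (i) and using Jensen's inequality gives the ratio $O(1+\min\{\log k,\sqrt x\})$. It remains to prove the ratio $O(1+\log(1+x)+\sqrt b)$. By Lemmas~\ref{lem:cost} and~\ref{lem:log},
\begin{equation}\label{eq:third}
\OBJ_\B=O\Big(\OPT+Z^*+\sum_eh_e\log(1+u_e)+\sum_eh_eG_e\Big).
\end{equation}
We have $\log(1+u_e)\le2\log(1+\sqrt{u_e})$, and the weights $h_e/(8\cdot\OPT)$ sum to at most one. By concavity and \eqref{eq:sumsqrt},
$$
\E\sum_eh_e\log(1+u_e)\le16\cdot\OPT\cdot\log\Big(1+\frac{\E V}{8\cdot\OPT}\Big)=O\big((1+\log(1+x))\cdot\OPT\big).
$$
The parts $\rho_e$ of the seed are independent, so the chain rule gives
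$$
\sum_eI(\rho_e;\omega)\le\sum_eI(\rho_e;\omega,\rho_{<e})=\sum_eI(\rho_e;\omega\mid\rho_{<e})\le I(\rho;\omega)\le b\cdot\OPT .
$$
Each vector $\omega_P$ is a function of $\omega$, and there are at most $8\cdot\OPT$ segments. Lemma~\ref{lem:info} therefore gives $\E\sum_eh_eG_e^2\le(2b+32)\cdot\OPT$. By the Cauchy--Schwarz inequality,
$$
\E\sum_eh_eG_e\le\Big(\sum_eh_e\Big)^{1/2}\Big(\E\sum_eh_eG_e^2\Big)^{1/2}=O\big((1+\sqrt b)\cdot\OPT\big).
$$
Substituting these estimates into \eqref{eq:third} proves (ii).
\end{proof}

Theorem~\ref{thm:upper}(ii) and Corollary~\ref{cor:lower} together prove Theorem~\ref{thm:main}. The same argument covers an oracle that watches the algorithm run, although such an oracle may have a large value of $I(\rho;\omega)$.

\begin{corollary}\label{cor:causal}
Suppose that $\E\,\eta\le xk\cdot\OPT$ and that each $\omega(t)$ is determined by $\sigma$, by the random choices that \textsc{BatchOracle} made before time $t$, and by randomness independent of the seed. Then
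$$
\E\,\OBJ_\B=O\big((1+\min\{\log k,\log(1+x)\})\cdot\OPT\big).
$$
\end{corollary}

\begin{proof}
The predictions $\omega_P$ used in a segment are issued before its phase begins, when $\rho_e$ is still unread. Hence $I(\rho_e;\omega_P)=0$ in Lemma~\ref{lem:info}, and the preceding proof gives the bound with $b=0$.
\end{proof}

\section{Conclusion}\label{Sect:Conclusion}

For oblivious requests, the ratio $1+\min\{\sqrt x,\log k\}$ of \cite{Source} is, up to a constant factor, the best guarantee that can hold for all predictions of a given accuracy at once. Any asymptotic improvement must limit what the oracle knows about the seed. Theorem~\ref{thm:main} gives the improvement available under each limit on the mutual information.

We leave the following questions open.
\begin{itemize}
\item Can one algorithm attain Theorem~\ref{thm:main} and also have ratio exactly $1$ at $\eta=0$ and at most $H_k$ against every oracle?
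\item Our oracle chooses among as many as $2^{r^2}$ twins per block. Does the lower bound persist if it may simulate the algorithm only $\mathrm{poly}(r)$ times per block?
\item The analysis of \textsc{AlternatingOracle} uses independence in its random eviction step, and we make no claim about that algorithm when the oracle knows the seed. Does some implementation of it satisfy the square-root bound of Theorem~\ref{thm:upper}(i)?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Ajtai et~al.(2022)]{WhiteBox}
M.~Ajtai, V.~Braverman, T.~S. Jayram, S.~Silwal, A.~Sun, D.~P. Woodruff, and S.~Zhou.
The white-box adversarial data stream model. In \emph{PODS}, 2022.

\bibitem[Belady(1966)]{Belady}
L.~A. Belady.
A study of replacement algorithms for a virtual-storage computer. \emph{IBM Systems Journal}, 5(2), 1966.

\bibitem[Ben-David et~al.(1994)]{BenDavid}
S.~Ben-David, A.~Borodin, R.~Karp, G.~Tardos, and A.~Wigderson.
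On the power of randomization in on-line algorithms. \emph{Algorithmica}, 11(1), 1994.

\bibitem[Blanc et~al.(2022)]{Blanc}
G.~Blanc, J.~Lange, A.~Malik, and L.-Y. Tan.
On the power of adaptivity in statistical adversaries. In \emph{COLT}, 2022.

\bibitem[Donsker and Varadhan(1983)]{DV}
M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time, IV. \emph{Communications on Pure and Applied Mathematics}, 36(2), 1983.

\bibitem[Ebert et~al.(2003)]{Hats}
T.~Ebert, W.~Merkle, and H.~Vollmer.
On the autoreducibility of random sequences. \emph{SIAM Journal on Computing}, 32(6), 2003.

\bibitem[Fiat et~al.(1991)]{Marker}
A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young.
Competitive paging algorithms. \emph{Journal of Algorithms}, 12(4), 1991.

\bibitem[Lykouris and Vassilvitskii(2018)]{LV}
T.~Lykouris and S.~Vassilvitskii.
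Competitive caching with machine learned advice. In \emph{ICML}, 2018. arXiv:1802.05399.

\bibitem[Rohatgi(2020)]{Rohatgi}
D.~Rohatgi.
Near-optimal bounds for online caching with machine learned advice. In \emph{SODA}, 2020. arXiv:1910.12172.

\bibitem[Russo and Zou(2016)]{RussoZou}
D.~Russo and J.~Zou.
Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem[Skachkov et~al.(2024)]{Source}
D.~Skachkov, D.~Ponomaryov, Y.~Dorn, and A.~Demin.
Learning-augmented online caching: new upper bounds. arXiv:2410.01760, 2024.

\bibitem[Skachkov et~al.(2027)]{Log}
D.~Skachkov, D.~Ponomaryov, Y.~Dorn, and A.~Demin.
Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603, 2027.

\bibitem[Sleator and Tarjan(1985)]{ST}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules. \emph{Communications of the ACM}, 28(2), 1985.

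\bibitem[Wei(2020)]{Wei}
A.~Wei.
Better and simpler learning-augmented online caching. In \emph{APPROX/RANDOM}, 2020. arXiv:2005.13716.

\bibitem[Xu and Raginsky(2017)]{XuRaginsky}
A.~Xu and M.~Raginsky.
Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.

\end{thebibliography}

\end{document}
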